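# AnyFair: Post-Processing for Arbitrary Local and Global Fairness Criteria in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated classifier may have to be fair inside each client (*local fairness*) and on the pooled population (*global fairness*). Zhang et al. (2025a) describe the Bayes optimal classifier under both requirements by a threshold rule and a convex dual program, provided that all constraints are linear. Criteria such as predictive parity and sufficiency are not linear, and they raise two challenges. (**CH1**) *The fair classifiers do not form a convex set.* (**CH2**) *Linearizing the constraints requires a search that is exponential in the number of clients.*

*For CH1*, we extend the characterization to all closed criteria on confusion matrices, with any numbers of groups and labels and no continuity assumption. The convex dual yields a classifier that is exactly locally fair and at least as accurate as the Bayes optimal fair classifier. It violates global fairness by $O(\Delta)$, where $\Delta=\rho\sqrt K$ if $K\rho\le1$ and $\Delta=\min\{1,\sqrt{\rho\log(eK\rho)}\}$ otherwise. Here $K$ counts the global statistics and $\rho$ is the largest share of a client with a non-convex criterion, so $\Delta=0$ in the linear case. *For CH2*, we give a federated procedure that attains this bound. For local predictive parity with global demographic parity, the order $\Delta$ is optimal for the dual program. When the numbers of groups and clients are polynomially related, it is also optimal among polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

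## 1 Introduction

In federated learning (FL), several clients build a model without pooling their data. When the model makes decisions about people, two kinds of group fairness matter. **Local fairness** compares sensitive groups within one client, and **global fairness** compares them across the federation. Neither implies the other (Hamman and Dutta 2024).

The main theorem of LoGoFair (Zhang et al. 2025a) treats both at once, for two groups, two labels, atomless scores and linear constraints. Each client thresholds its Bayes score, and the thresholds come from a convex program in which the clients share only a short vector $\lambda$. FedFACT (Zhang et al. 2025b) extends this to many groups and labels, still with linear constraints. Linearity covers demographic parity and equalized odds. It excludes every criterion that conditions on the decision, for example that a positive diagnosis be equally reliable for all groups in a hospital. Such criteria raise two challenges (CH).

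**CH1:** *The fair classifiers do not form a convex set.* A mixture of two classifiers satisfying predictive parity can violate it. Strong duality can fail, and averaging iterates can destroy local fairness.

**CH2:** *Linearization does not scale.* Parity of a ratio becomes linear once the common value of the ratio is fixed (Celis et al. 2019). With $N$ clients there are $N$ such values, coupled by the global constraint.

We address both challenges with a framework that we call AnyFair. Our contributions are as follows.

- We extend the convex characterization to arbitrary closed local and global criteria. The error is $O(\Delta)$, and it is zero when the local criteria are convex (Theorem 1).
- For binary labels we give the form of an exact optimum. Two thresholds per group and client always suffice. If each client equalizes one ratio, a single threshold suffices with at most $K$ exceptions in the whole federation, and this count is sharp (Theorem 2).
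- We give a federated post-processing procedure. For local predictive parity with global demographic parity, it is exactly fair at both levels and has excess risk $O(\Delta)$ (Theorem 3).
- We prove matching lower bounds, for the dual program and for polynomial-time algorithms (Theorem 4).

Like the theorem they extend, these results concern the population problem with a given Bayes score.

## 2 Related Work

### 2.1 Group Fairness in Machine Learning

Optimal post-processing under linear constraints goes back to Hardt, Price, and Srebro (2016). General centralized forms are due to Xian and Zhao (2024) and Zhang et al. (2026), the latter without a continuity assumption. Celis et al. (2019) reduce ratio constraints to families of linear ones, and our anchors are their device. Zeng, Dobriban, and Cheng (2022), Baumann, Hannák, and Heitz (2022), and Benger and Ligett (2026) describe optimal rules under predictive parity or sufficiency for a single population. In particular, Baumann et al. obtain one-sided thresholds under predictive parity, which corresponds to $K=0$ in Theorem 2.

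### 2.2 Fair Federated Learning

LoGoFair and FedFACT are the closest works. Duan et al. (2025) express the cost of local and global fairness as a convex program over ROC regions. Xue and Yu (2026) study federated demographic disparity under privacy. These results all concern linear constraints.

### 2.3 Separable Non-Convex Optimization

Bounding duality gaps by the Shapley–Folkman lemma is classical (Starr 1969; Aubin and Ekeland 1976; Udell and Boyd 2016). We borrow constraint tightening from Vujanic et al. (2016), and the plan of rounding first-order iterates from Dubois-Taine and d'Aspremont (2024).

In our notation, Shapley–Folkman rounding has error $O(K\rho)$, colorful vector balancing (Ambrus and Bozzai 2023) has error $O(\rho\sqrt K)$, and independent rounding has error $O(\sqrt{\rho\log 2K})$. Our bound is at most the smallest of these, up to a constant, and has smaller order when $K\rho$ grows slowly. Its proof adapts discrepancy methods, credited in Appendix B.

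## 3 Preliminaries

### 3.1 Fairness Notion

Let $X$ be the features, $A\in[m]$ the sensitive group, and $Y$ a label in a finite set. A classifier $h$ may be randomized, and $\widehat Y$ denotes its output. For binary labels put $s_a=P(\widehat Y=1\mid A=a)$ and $t_a=P(\widehat Y=Y=1\mid A=a)$.

A *ratio metric* is a quotient $f/d$ of affine functions of a group's confusion matrix, with $0\le f\le d$ on all attainable matrices. *Parity* of this metric with tolerance $\delta\ge0$ means that some *anchor* $\theta\in[0,1]$ satisfies

$$\theta d_a\le f_a\le(\theta+\delta)d_a\qquad\text{for all }a.\tag{1}$$

Equivalently, the ratios that are defined differ by at most $\delta$.

- **Demographic parity (DP)** is parity of the selection rate $s_a$.
- **Predictive parity (PP)** is parity of the precision $t_a/s_a$.
- **Equalized odds (EO)** is parity of both the true and the false positive rate.
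- **Sufficiency** is parity of both the precision and the false omission rate.

### 3.2 Fairness in Federated Learning

Let $C\in[N]$ be the client and $p_{a,c}=P(A=a,C=c)$. A *cell* is a pair $(a,c)$ with $p_{a,c}>0$, and $\mathbb E_{a,c}$ is expectation within it. The Bayes score is $\eta_y(x,a,c)=P(Y=y\mid x,a,c)$. For binary labels we write $\eta=\eta_1$ and identify $h$ with its probability of predicting $1$.

The confusion array of client $c$ is

$$z_c(h)=\big[P(A=a,Y=y,\widehat Y=j,C=c)\big]_{a,y,j}.$$

The set $Z_c$ of attainable arrays is convex and compact, as a continuous linear image of the weak-* compact convex set of classifiers. With $\operatorname{acc}(z)=\sum_{a,y}z_{a,y,y}$, the risk is $\mathcal R(h)=1-\sum_c\operatorname{acc}(z_c(h))$.

**Definition 1 (Local and global criteria).** A *local criterion* is a nonempty closed set $L_c\subseteq Z_c$. A *global criterion* consists of linear maps $T_c$ into $\mathbb R^K$ and a compact set $G\subset\mathbb R^K$. A classifier is *locally fair* if $z_c(h)\in L_c$ for all $c$. It is *globally fair* if $T(h):=\sum_cT_cz_c(h)\in G$.

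We write $G=\bigcup_\theta G_\theta$ with each $G_\theta$ nonempty, compact and convex. This is always possible. A convex $G$ needs one piece, and parity of a ratio needs one scalar anchor.

Let $w_{k,c}$ be the maximum minus the minimum of $(T_cz)_k$ over $z\in L_c$. We scale the statistics so that $\sum_cw_{k,c}\le1$. No scaling is needed for probabilities conditional on $A$ or on $(A,Y)$. For global DP, for instance, we take $T_a=s_a$ and $K=m$, and then $w_{a,c}\le P(C=c\mid A=a)$.

Let $\rho\in[0,1]$ bound $w_{k,c}$ for every $k$ and every client **whose set $L_c$ is not convex**. If there is no such client, take $\rho=0$. Define

$$\Delta(\rho,K)=\begin{cases}\rho\sqrt K,&K\rho\le1,\\ \min\{1,\sqrt{\rho\log(eK\rho)}\},&K\rho>1.\end{cases}$$

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 AnyFair

### 4.1 Overview

The server announces a price vector $\lambda$ on the global statistics. Each client answers with a *best response*: a locally fair classifier that maximizes accuracy minus payment. Choosing the price is a convex problem, whatever the local criteria are. A client may have several best responses that it cannot mix. The server therefore selects one response per client so that the deviations from the ideal mixture nearly cancel.

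### 4.2 Bayes Optimal Federated Fair Classifier

We assume that the following problem is feasible:

$$\mathcal R^*=\min_h\{\mathcal R(h):\ z_c(h)\in L_c\text{ for all }c,\ \ T(h)\in G\}.\tag{2}$$

Define

$$H_c(\lambda)=\max_{z\in L_c}\{\operatorname{acc}(z)-\lambda^\top T_cz\},\qquad H(\lambda,\theta)=\sum_cH_c(\lambda)+\max_{g\in G_\theta}\lambda^\top g,$$

$$\mathcal R_H=1-\sup_\theta\inf_{\lambda\in\mathbb R^K}H(\lambda,\theta).\tag{3}$$

The function $H$ is convex in $\lambda$.

**Theorem 1 (Convex characterization for arbitrary criteria).** *The supremum in (3) is attained at some $\theta^*$, and there is a classifier $h^*$ with the following properties.*

1. *It is exactly locally fair, and $\mathcal R(h^*)\le\mathcal R_H\le\mathcal R^*$.*
2. *The $\ell_\infty$ distance from $T(h^*)$ to $G$ is $O(\Delta(\rho,K))$.*
3. *For every minimizer $\lambda^*$ of $H(\cdot,\theta^*)$ and every client $c$, the array $z_c(h^*)$ attains $H_c(\lambda^*)$.*

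*A minimizer exists if some locally fair classifier has its statistics in the interior of $G_{\theta^*}$. If all local criteria are convex, then $h^*$ solves (2) exactly.*

The proofs of the theorem and its two corollaries are in **Appendix B**.

The best responses have an explicit form. Suppose $L_c$ is a union of pieces $\{z\in Z_c:B_\vartheta z\le b_\vartheta\}$, as it is for all the criteria in Section 3.1. For $\mu\ge0$ write

$$\operatorname{acc}(z)-\lambda^\top T_cz-\mu^\top B_\vartheta z=\sum_{a,y,j}M_{a,y,j}z_{a,y,j},\qquad F_j=p_{a,c}\sum_yM_{a,y,j}\,\eta_y(x,a,c).$$

**Corollary 1 (Calibration function).** *We have*

$$H_c(\lambda)=\max_\vartheta\inf_{\mu\ge0}\Big\{\sum_a\mathbb E_{a,c}\big[\max_jF_j\big]+\mu^\top b_\vartheta\Big\}.$$

*Take $\lambda=\lambda^*$ and a piece $\vartheta$ containing $z_c(h^*)$. If $\mu$ attains the infimum, then at client $c$ the classifier $h^*$ almost surely predicts a label in $\arg\max_jF_j$.*

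**Remark.** For linear criteria there is one piece and $\rho=0$. Corollary 1 then gives the characterizations of LoGoFair and FedFACT, up to the treatment of ties. Appendix A makes the comparison and shows that ties cannot be ignored, even for atomless scores.

The error can also be moved from fairness to risk.

**Corollary 2 (Exact fairness at both levels).**

1. *Suppose $G$ is convex and contains $T(h^\circ)+[-\gamma,\gamma]^K$ for some locally fair $h^\circ$ and $\gamma>0$. Either $h^\circ$, or the classifier of Theorem 1 for a shrunken copy of $G$, is feasible for (2) and has risk at most $\mathcal R_H+O(\Delta/\gamma)$.*
2. *For local PP and global DP, with any tolerances including zero, a group-wise rescaling of $h^*$ is feasible for (2) and has risk at most $\mathcal R_H+O(\Delta)$.*

The threshold form extends with no error. For binary labels, let $\xi\in[0,1]$ be the quantile rank of $\eta$ within its cell, with ties broken uniformly at random. A *band rule* predicts $\mathbb I[u\le\xi\le u']$. It is *one-sided* if $u=0$ or $u'=1$. For atomless scores, a band rule is deterministic and uses at most two thresholds on $\eta$.

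**Theorem 2 (Form of the exact optimum).** *For binary labels, problem (2) has an optimal solution that is a band rule in every cell. It can be chosen so that, among all clients whose criterion is parity of one ratio metric, at most $K$ cells in total are not one-sided. The number $K$ cannot be reduced, even for atomless scores.*

The proof is in **Appendix C**.

### 4.3 Federated Post-Processing Procedure

Let $G\subseteq[0,1]^K$ be convex, let $T$ take values in $[0,1]^K$, and fix $\varepsilon\in(0,1]$.

**Algorithm 1 (AnyFair).** Start from $\lambda_1=0$ and repeat steps 1–3 for $i=1,\dots,I=\lceil K/\varepsilon^4\rceil$.

1. The server broadcasts $\lambda_i$.
2. Each client finds an approximate best response $z_c^i\in L_c$ and reports $(\operatorname{acc}(z_c^i),T_cz_c^i)$. The clients' optimization errors must sum to at most $\varepsilon$.
3. The server takes $g_i\in\arg\max_{g\in G}\lambda_i^\top g$ and $d_i=\sum_cT_cz_c^i-g_i$. It sets $\lambda_{i+1}$ to the Euclidean projection of $\lambda_i+(\varepsilon/K)d_i$ onto $\{\|\lambda\|_1\le1/\varepsilon\}$.

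At the end, clients with convex criteria deploy the average of their responses. For the other clients, the server applies Lemma 3 to the uniform distributions on their reports, and tells each of them which one response to deploy.

**Theorem 3.**

1. *The output is exactly locally fair and has risk at most $\mathcal R^*+2\varepsilon$. Its statistics are within $\ell_\infty$ distance $3\varepsilon+O(\Delta)$ of $G$.*
2. *Consider local PP and global DP with finitely supported scores and rational data, and let $\rho=\max_{a,c}P(C=c\mid A=a)$. A feasible classifier with risk at most $\mathcal R^*+O(\Delta(\rho,m))$ can be computed in expected polynomial time.*
3. *If moreover $m$ is fixed, a feasible classifier with risk at most $\mathcal R^*+\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

The proof is in **Appendix D**.

## 5 Tightness Analysis

We answer three research questions (RQ). **RQ1:** Can the error in Theorem 1 be reduced? **RQ2:** Can a different efficient algorithm do better? **RQ3:** Is there an efficiently solvable exact characterization for two groups?

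Consider binary labels, exact local PP and exact global DP. Write $\mathcal M(h)=\max_aT_a(h)-\min_aT_a(h)$. Call a federation *balanced* if $p_{a,c}=1/(mN)$ for all $a,c$. We then take $\rho=1/N$ and $K=m$.

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that the following hold.*

1. *(RQ1) For all $N\ge1$ and even $m\ge2$, there is a balanced federation with atomless scores in which every locally fair $h$ satisfies*
$$\max\{\mathcal R(h)-\mathcal R_H,\ \mathcal M(h)\}\ge\kappa\Delta(1/N,m).$$
2. *(RQ2) Fix a rational $b>0$, and consider balanced federations with $N=\lceil m^b\rceil$ and scores in $\{0,5/8,1\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds on each of them, with probability at least $2/3$, a locally fair $h$ with*
$$\max\{\mathcal R(h)-\mathcal R^*,\ \mathcal M(h)\}\le\kappa\Delta(1/N,m).$$
3. *(RQ3) With two groups and unequal client sizes, computing $\mathcal R^*$ is NP-hard.*

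The proof is in **Appendix E**. Part 1 matches Theorem 1 and Corollary 2(2). Part 2 matches Theorem 3(2).

## 6 Conclusion

One shared price vector, obtained from a convex program, coordinates arbitrary local fairness criteria up to an error of order $\Delta(\rho,K)$, and this order is optimal. For binary labels, an exact optimum needs at most two thresholds per cell. We have not treated estimation from finite samples, and we do not claim that the factor $1/\gamma$ in Corollary 2(1) is optimal.

## Appendix A. Discussion on Fairness Notions

**Linear criteria.** LoGoFair constrains sums of terms $\mathbb E_{a,c}[\phi^{a,c}(\eta)h]$ globally and $\mathbb E_{a,c}[\psi^{a,c}(\eta)h]$ locally, with $\phi^{a,c}$ and $\psi^{a,c}$ affine. These terms are linear in the confusion arrays. Corollary 1 gives

$$F:=F_1-F_0=p_{a,c}(2\eta-1)-\lambda^\top\phi^{a,c}(\eta)-(\mu_{1,c}-\mu_{2,c})^\top\psi^{a,c}(\eta),$$

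which is their calibration function, with our $\lambda$ equal to their $\lambda_1-\lambda_2$. Since $\max(F_0,F_1)=F_0+F_+$, the two dual programs differ by the constant $P(Y=0)$. With positive tolerances, $h=0$ is strictly feasible, so optimal multipliers exist. Some optimal classifier therefore equals $1$ on $\{F>0\}$ and $0$ on $\{F<0\}$. When $P(F=0)=0$, this is the conclusion of their Theorem 1.

**Ties.** Atomless scores do not imply $P(F=0)=0$, because $F$ can vanish on a whole cell. The underlying phenomenon is known (Hardt et al. 2016; Xian and Zhao 2024), and the following example shows that the qualification is needed.

Take one client and two equally likely groups. Let $\eta$ be uniform on $[1/4,3/4]$ in the first group and on $[0,1]$ in the second. Impose EO with tolerance $\delta\in(0,1/8)$. Each group has accuracy $(1+\mathrm{TPR}-\mathrm{FPR})/2$. In the first group $\mathrm{TPR}-\mathrm{FPR}\le1/4$, with equality only at $(\mathrm{TPR},\mathrm{FPR})=(5/8,3/8)$. The optimum thus places the second group at $(5/8+\delta,3/8-\delta)$, which has selection rate $1/2$. At that rate every TPR in $[1/4,3/4]$ is attainable, but one-sided rules attain only the endpoints. So no rule $\mathbb I[F\ge0]$ with $F$ affine in $\eta$ is optimal.

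**Predictive parity.** For local PP with anchor $\vartheta$, the constraints (1) give

$$F=p_{a,c}(2\eta-1)-\lambda^\top\phi^{a,c}(\eta)+\mu_{1,a}(\eta-\vartheta)-\mu_{2,a}(\eta-\vartheta-\delta).$$

For global PP, take $T=(s_a,t_a)_{a\in[m]}$ and let $G_\theta\subset[0,1]^{2m}$ be defined by (1). An error $\varepsilon$ in $T$ then corresponds to an error $O(\varepsilon/s_a)$ in the precision of group $a$.

## Appendix B. Proof of Theorem 1

We first give three lemmas. For $q\ge1$ put

$$\omega(q)=\sqrt{q'\log(eK/q')},\qquad q'=\min\{q,K\}.$$

The function $\omega$ is nondecreasing and at least $1$, and $\omega(uq)\le\sqrt u\,\omega(q)$ for $u\ge1$. For $\rho>0$ we have $\Delta(\rho,K)=\min\{1,\rho\,\omega(1/\rho)\}$.

**Lemma 1 (Spencer 1985; algorithmic form by Lovett and Meka 2015).** *For $B\in[-1,1]^{K\times n}$ with $1\le n\le K$, one can find in expected polynomial time $x\in\{\pm1\}^n$ with $\|Bx\|_\infty=O(\omega(n))$.*

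The next lemma replaces the number of columns by the squared row norm. Existence bounds of this kind are known for set systems (see Matoušek 1999, Chapter 4). The proof uses Spencer's entropy method, the projection of a random point as in Rothvoss (2017), and the bit-by-bit rounding of Lovász, Spencer, and Vesztergombi (1986).

**Lemma 2.** *If in addition every row of $B$ has squared Euclidean norm at most $q$, where $q\ge1$, then one can find in expected polynomial time $x\in\{\pm1\}^n$ with $\|Bx\|_\infty=O(\omega(q))$.*

*Proof.* For $q\ge K$ this is Lemma 1, so let $q<K$. Put $\beta=(q/(2K))^4\le1/16$ and $\tau=\sqrt{2q\log(1/\beta)}\le3\omega(q)$. Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $r_k$ be the integer nearest to $(B\sigma)_k/(2\tau)$.

For $i\ge1$, Hoeffding's inequality gives $P(|r_k|\ge i)\le2\beta^{(2i-1)^2}\le2\beta^i$. Hence $\mathbb E|r_k|\le4\beta$. Gibbs' inequality, applied with the distribution $\frac{1-\beta}{1+\beta}\beta^{|i|}$ on $\mathbb Z$, bounds the entropy of $r_k$ by

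$$\log\frac{1+\beta}{1-\beta}+4\beta\log\frac1\beta\le4\beta\Big(1+\log\frac1\beta\Big)\le8\sqrt\beta.$$

So the vector $r$ has entropy at most $8K\sqrt\beta=2q^2/K$. It is therefore constant on some $S\subseteq\{\pm1\}^n$ of probability at least $e^{-2q^2/K}$.

Let $D(\sigma)$ be the Hamming distance from $\sigma$ to $S$. McDiarmid's inequality gives $P(S)\le e^{-2(\mathbb ED)^2/n}$, so $\mathbb ED\le q$. Let $x',x''\in S$ be nearest to $\sigma$ and $-\sigma$ respectively. The point $z=(x'-x'')/2\in[-1,1]^n$ satisfies

$$\|Bz\|_\infty\le\tau,\qquad\|z-\sigma\|_1\le D(\sigma)+D(-\sigma).$$

By Markov's inequality, with probability at least $1/2$ there is $z\in[-1,1]^n$ with $\|Bz\|_\infty\le\lceil\tau\rceil$ and $\|z-\sigma\|_1\le4q$. We sample $\sigma$ until linear programming finds such a $z$.

Write $z_i=\sigma_i(1-2y_i)$, so that $y\in[0,1]^n$ and $\sum_iy_i\le2q$. Put $B'=B\operatorname{diag}(\sigma)$. Round $y$ down to multiples of $2^{-J}$, where $J=\lceil\log_2K\rceil$. This changes $B'y$ by at most $1$ in each coordinate.

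For $j=J,\dots,1$, consider the coordinates of $y$ that are odd multiples of $2^{-j}$. There are at most $2^{j+1}q$ of them. Add $\pm2^{-j}$ to them, with signs from Lemma 1 for the corresponding columns of $B'$. Negate all the signs if necessary, so that $\sum_iy_i$ does not increase. The vector stays in $[0,1]^n$, its coordinates become multiples of $2^{1-j}$, and $B'y$ changes by

$$O\big(2^{-j}\omega(2^{j+1}q)\big)=O\big(2^{-j/2}\omega(q)\big).$$

These errors sum to $O(\omega(q))$. At the end $y\in\{0,1\}^n$, and we take $x_i=\sigma_i(1-2y_i)$. ∎

The third lemma combines the Shapley–Folkman reduction with the pairing argument of Bansal et al. (2018). It also keeps track of the clients' shares and of the objective.

**Lemma 3 (Selection).** *For each of finitely many $c$, let $\pi_c$ be a finitely supported distribution on pairs $(u,v)\in\mathbb R\times\mathbb R^K$. Suppose $v_k$ varies by at most $w_{k,c}\le\rho$ on the support of $\pi_c$, where $0<\rho\le1$ and $\sum_cw_{k,c}\le1$. One can select, in expected polynomial time, a pair $(u_c,v_c)$ from each support so that*

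$$\sum_cu_c\ge\sum_c\mathbb E_{\pi_c}u,\qquad\Big\|\sum_c(v_c-\mathbb E_{\pi_c}v)\Big\|_\infty=O(\Delta(\rho,K)).$$

*Proof.* We modify the weights without enlarging any support and without decreasing $U=\sum_c\mathbb E_{\pi_c}u$. We track $V=\sum_c\mathbb E_{\pi_c}v$. Let $n_c$ be the current support size of $\pi_c$.

If $\sum_c(n_c-1)>K$, some nonzero perturbation of the positive weights preserves $V$ and each total mass. Move along it, in a direction that does not decrease $U$, until a weight vanishes. Repeating this gives $\sum_c(n_c-1)\le K$.

Take the least $J$ with $(K+1)2^{-J}\le\rho$. Round all weights down to multiples of $2^{-J}$, and give each distribution's leftover mass to its pair with the largest $u$. This changes $V$ by at most $\rho$ in each coordinate.

Now proceed through $j=J,\dots,1$. In each $\pi_c$, the number of weights that are odd multiples of $2^{-j}$ is even and at most $2^j$. Match these points in twos. This gives at most $\min\{2^{j-1},n_c-1\}$ matches for $c$, and so at most $K$ in total. For each match $\{v,v'\}$ form the column $(v-v')/\rho$. The resulting matrix has entries in $[-1,1]$ and squared row norms at most

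$$2^{j-1}\sum_cw_{k,c}^2/\rho^2\le2^{j-1}/\rho.$$

Transfer mass $2^{-j}$ within each match, in the direction given by the signs of Lemma 2. Reverse all the transfers if they would decrease $U$. The weights become nonnegative multiples of $2^{1-j}$, and $V$ changes by

$$O\big(2^{-j}\rho\,\omega(2^{j-1}/\rho)\big)=O\big(2^{-j/2}\rho\,\omega(1/\rho)\big).$$

At the end every $\pi_c$ is a point mass, and the total change of $V$ is $O(\rho\,\omega(1/\rho))$. In coordinate $k$ it is also at most $\sum_cw_{k,c}\le1$. ∎

**Proof sketch.** We identify (3) with the problem in which each $L_c$ is replaced by its convex hull. We then round a solution of that problem with Lemma 3.

**1) The dual problem.** Let $Q=\prod_c\operatorname{conv}L_c$, which is compact. For $z\in Q$ write $\operatorname{acc}(z)=\sum_c\operatorname{acc}(z_c)$ and $Tz=\sum_cT_cz_c$. A linear function has the same maximum on $L_c$ as on its convex hull. The minimax theorem on the compact convex set $Q\times G_\theta$ therefore gives

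$$\inf_\lambda H(\lambda,\theta)=\max_{z\in Q,\,g\in G_\theta}\inf_\lambda\{\operatorname{acc}(z)-\lambda^\top(Tz-g)\}=\max\{\operatorname{acc}(z):z\in Q,\ Tz\in G_\theta\},$$

where $\max\emptyset=-\infty$. Taking the supremum over $\theta$,

$$1-\mathcal R_H=\max\{\operatorname{acc}(z):z\in Q,\ Tz\in G\}\ge1-\mathcal R^*.\tag{4}$$

By compactness the maximum is attained at some $\bar z$. Any $\theta^*$ with $T\bar z\in G_{\theta^*}$ attains the supremum in (3).

If $\lambda^*$ minimizes $H(\cdot,\theta^*)$, then

$$\operatorname{acc}(\bar z)=H(\lambda^*,\theta^*)\ge\sum_cH_c(\lambda^*)+\lambda^{*\top}T\bar z\ge\operatorname{acc}(\bar z).$$

Equality holds throughout, so $\operatorname{acc}(\bar z_c)-\lambda^{*\top}T_c\bar z_c=H_c(\lambda^*)$ for every $c$.

If $G_{\theta^*}\supseteq T(h^\circ)+[-\gamma,\gamma]^K$ for a locally fair $h^\circ$, then $H(\lambda,\theta^*)\ge\gamma\|\lambda\|_1$. As $H(\cdot,\theta^*)$ is continuous, a minimizer exists.

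**2) Feasibility and optimality.** If $L_c$ is convex, keep $z_c=\bar z_c$. Otherwise write $\bar z_c$ as a finite convex combination, with positive weights, of points of $L_c$. Each of these points attains $H_c(\lambda^*)$ for every minimizer $\lambda^*$, because their average does.

Apply Lemma 3 to the pairs $(\operatorname{acc}(z),T_cz)$ to select one point $z_c$ for each non-convex client. If $\rho=0$, simply select the most accurate point, which leaves $T$ unchanged. Let $h^*$ realize the arrays $z_c$. It is locally fair, its accuracy is at least $\operatorname{acc}(\bar z)$, and $\|T(h^*)-T\bar z\|_\infty=O(\Delta)$. This proves Theorem 1. ∎

**Proof of Corollary 1.** Put $\ell(z)=\operatorname{acc}(z)-\lambda^\top T_cz$. By the minimax theorem, the maximum of $\ell$ on the piece $\vartheta$ equals

$$\inf_{\mu\ge0}\max_{z\in Z_c}\{\ell(z)-\mu^\top(B_\vartheta z-b_\vartheta)\}.$$

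The inner maximum is attained exactly by the classifiers that almost surely predict a label in $\arg\max_jF_j$. Maximizing over $\vartheta$ gives the formula.

For the stated $\lambda^*,\vartheta,\mu$, the inner maximum equals $\ell(z_c(h^*))$. Since $\mu^\top(B_\vartheta z_c(h^*)-b_\vartheta)\le0$, the array $z_c(h^*)$ attains it. ∎

**Proof of Corollary 2.** Let $\varepsilon=O(\Delta)$ be the bound in Theorem 1(2), which does not depend on $G$.

(1) If $\varepsilon\ge\gamma$, use $h^\circ$. Otherwise put $\alpha=\varepsilon/\gamma$ and $G'=(1-\alpha)G+\alpha T(h^\circ)$. By convexity, $G'+[-\varepsilon,\varepsilon]^K\subseteq G$. The classifier $h^\circ$ is feasible for $G'$. The point $(1-\alpha)\bar z+\alpha z(h^\circ)\in Q$ has statistics in $G'$ and accuracy at least $1-\mathcal R_H-\alpha$. Now apply (4) and Theorem 1 to $G'$.

(2) The global selection rates $s_a$ of $h^*$ differ by at most $\delta+2\varepsilon$, where $\delta$ is the DP tolerance. Multiply $h^*$ on group $a$ by a constant in $[0,1]$ that lowers $s_a$ to $\min\{s_a,\ \min_{a'}s_{a'}+\delta\}$. Global DP now holds. Local PP is preserved because (1) is homogeneous in each group. Each rate falls by at most $2\varepsilon$, so the risk rises by at most $2\varepsilon$. ∎

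## Appendix C. Proof of Theorem 2

**Band rules.** In a cell, $\xi$ is uniform and $\eta=\varphi(\xi)$ almost surely, where $\varphi$ is the nondecreasing quantile function of $\eta$. The confusion matrix is an affine function of $(s,t)=(\mathbb E_{a,c}h,\mathbb E_{a,c}[\eta h])$. By the Neyman–Pearson argument,

$$\int_0^s\varphi\le t\le\int_{1-s}^1\varphi.\tag{5}$$

The band $[u,u+s]$ gives $t=\int_u^{u+s}\varphi$. This moves continuously from one bound to the other as $u$ runs over $[0,1-s]$. So every attainable pair is realized by a band rule, which can be taken one-sided if either inequality in (5) is an equality. If both are strict, then $(s,t)$ is an interior point of the attainable set, since the bounds are continuous in $s$. We then call the cell *interior*.

**The number of exceptions.** Consider an interior cell at a client with ratio metric $f/d$. If $d=0$ at the current point, then $d$ vanishes identically, being affine and nonnegative around it. The cell is then unconstrained by (1). Otherwise let $r$ be the current value of $f/d$. The affine function $f-rd$ vanishes on a line through the point. In both cases there is a nonzero direction along which small moves of either sign remain attainable and preserve (1).

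The optimal solutions of (2), viewed as vectors of pairs $(s,t)$, form a nonempty compact set. Choose one of maximum Euclidean norm. Suppose it has $K+1$ interior cells of the above kind. Some nontrivial combination of their directions leaves $T\in\mathbb R^K$ unchanged. Small moves of both signs along it are feasible, and both are optimal because the risk is affine. One of them increases the norm, a contradiction.

**Sharpness.** Take one client with exact PP and $K+1$ groups. Impose exact global DP through the $K$ statistics $s_a-s_1$, $a\ge2$. Let $\eta$ be uniform on $[1/4,3/4]$ in group $1$ and on $[0,1]$ in the others.

All groups must share one pair $(s,t)$, and the accuracy is $1/2+2t-s$. For group $1$ the unique maximizer is $(1/2,5/16)$. For the other groups, (5) at $s=1/2$ reads $1/8\le t\le3/8$. So the pair is attainable in these $K$ groups, but not by one-sided rules. ∎

## Appendix D. Algorithm and Analysis

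**Proof of Theorem 3(1).** We use the regret argument of Zinkevich (2003). Let $\|\lambda\|_1\le1/\varepsilon$. Since projection is nonexpansive and $\|d_i\|_2^2\le K$,

$$\|\lambda_{i+1}-\lambda\|_2^2\le\|\lambda_i-\lambda\|_2^2-\frac{2\varepsilon}K(\lambda-\lambda_i)^\top d_i+\frac{\varepsilon^2}K.$$

Summing over $i$ gives

$$\frac1I\sum_i(\lambda-\lambda_i)^\top d_i\le\frac{K}{2\varepsilon^3I}+\frac\varepsilon2\le\varepsilon.$$

By (4), $\operatorname{acc}(z^i)-\lambda_i^\top d_i\ge H(\lambda_i)-\varepsilon\ge1-\mathcal R^*-\varepsilon$. The averages $\bar z$ and $\bar d$ over the rounds therefore satisfy

$$\operatorname{acc}(\bar z)-\lambda^\top\bar d\ge1-\mathcal R^*-2\varepsilon.$$

Taking $\lambda=0$ bounds the accuracy. Maximizing $\lambda^\top\bar d$ gives $\|\bar d\|_\infty\le\varepsilon(1+2\varepsilon)\le3\varepsilon$. The average of the $g_i$ lies in $G$, and Lemma 3 finishes the proof.

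**Proof of (2).** We construct the approximate best responses. Fix a mesh $\zeta$ with $1/\zeta$ an integer, and a client with tolerance $\delta$. By (5), the precisions attainable in group $a$ at rate $s>0$ form a computable interval $[l_a(s),u_a(s)]$.

The *candidate anchors* are the multiples of $\zeta$ in $[0,1]$ and the numbers $l_a(i\zeta)-\delta$ for $1\le i\le1/\zeta$. A *grid classifier* has rates that are multiples of $\zeta$, and precisions in $[\vartheta',\vartheta'+\delta]$ for one candidate $\vartheta'$. Every grid classifier satisfies PP.

Take any classifier satisfying PP, with anchor $\vartheta$ and precisions $v_a$. Scale it down in each group so that its rate is rounded down to a multiple $s_a$ of $\zeta$. This keeps $v_a$ whenever $s_a>0$. Let $\vartheta'$ be the largest candidate not exceeding $\vartheta$. Since $l_a(s_a)-\delta\le v_a-\delta\le\vartheta$, we have $l_a(s_a)\le\vartheta'+\delta$. We may therefore replace $v_a$ by $\min\{v_a,\vartheta'+\delta\}$.

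The result is a grid classifier whose rates and precisions have fallen by at most $\zeta$. Each cell's accuracy, which is a constant plus $(2v_a-1)s_a$, changes by at most $3\zeta$. Restricting all clients to grid classifiers thus costs at most $3\zeta+\zeta\|\lambda\|_1$ in total. This is at most $\varepsilon$ when $\zeta\le\varepsilon^2/4$.

The best grid classifier is found in polynomial time. For each candidate anchor, treat the cells separately, enumerate the rate, and take the largest admissible precision.

Run Algorithm 1 with $\varepsilon=1/N\le\rho\le\Delta$ and $\zeta=\varepsilon^2/4$. Then rescale as in Corollary 2(2).

**Proof of (3).** For each client and each of the at most $(1+1/\zeta)^m$ rate vectors, list the most accurate grid classifier, if there is one. Round its contribution to $T$ down to multiples of $\zeta/N$. Dynamic programming over the clients finds the best accuracy for each of the at most $(1+N/\zeta)^m$ rounded sums.

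Choose the best sum whose coordinates differ by at most $\delta^g+2\zeta$, where $\delta^g$ is the global tolerance. The grid approximation of an optimal classifier qualifies, so the risk is at most $\mathcal R^*+3\zeta$. The true rates differ by at most $\delta^g+3\zeta$, so rescaling costs at most $3\zeta$ more. Take $\zeta=1/\lceil6/\varepsilon\rceil$. ∎

## Appendix E. Proof of Theorem 4

### E.1 A Client with Two Optimal Classifiers

In a cell of type $+1$, the score is $1$ with probability $1/9$ and $5/8$ otherwise. In a cell of type $-1$, it is $1$ with probability $4/9$ and $0$ otherwise.

Consider a client with equally likely groups, half of each type, and let $e_a$ be the type of group $a$. If a classifier has common precision $v$, local rates $s_a$ and mean rate $\bar s$, its *gain* $\mathbb E[(2\eta-1)h\mid C=c]$ equals $(2v-1)\bar s$. The following two options satisfy exact PP.

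| Option | Precision | Rate in type $+1$ | Rate in type $-1$ |
|---|---|---|---|
| $x=+1$ | $2/3$ | $1$ | $2/3$ |
| $x=-1$ | $1$ | $1/9$ | $4/9$ |

Both have gain $5/18$ and satisfy $s_a-\bar s=xe_a/6$. Their even mixture has rate $5/9$ in all groups. Its precisions are $7/10$ and $4/5$, so it violates PP.

**Lemma 4.** *Let a classifier satisfy exact PP at this client and have gain $5/18-\ell$. Then $\ell\ge0$, and for some $x\in\{\pm1\}$,*

$$s_a-\bar s\le xe_a/6+O(\ell)\qquad\text{for all }a.$$

*Proof.* If nobody is selected or $v\le1/2$, then $\ell\ge5/18$ and the claim is trivial. Let $v>1/2$.

A cell of type $-1$ has $s_a\le S_{-1}(v):=4/(9v)$. A cell of type $+1$ has $(v-5/8)s_a=\mathbb E_{a,c}[(\eta-5/8)h]\le1/24$. Hence $s_a\le S_{+1}(v)$, where $S_{+1}(v)=1$ for $v\le2/3$ and $S_{+1}(v)=1/(3(8v-5))$ for $v\ge2/3$.

Both functions are Lipschitz on $[1/2,1]$, and at $v\in\{2/3,1\}$ they equal the rates in the table. Let $\bar S$ be their average. Direct calculation gives

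$$\ell\ge\frac5{18}-(2v-1)\bar S(v)=\begin{cases}\dfrac{(2-3v)(3v+1)}{9v},&v\le2/3,\\[2ex]\dfrac{5(1-v)(3v-2)}{9v(8v-5)},&v\ge2/3.\end{cases}$$

The right side is at least $|v-v_0|/11$, where $v_0$ is the nearer of $2/3$ and $1$. Thus $\ell\ge0$ and $s_a\le S_{e_a}(v_0)+O(\ell)$.

Also $(2v_0-1)\bar s\ge5/18-\ell-2|v-v_0|$, so $\bar s\ge\bar S(v_0)-O(\ell)$. Subtract the two estimates, and let $x$ be the option with precision $v_0$. ∎

### E.2 From Sign Matrices to Federations

Let $B\in\{\pm1\}^{(m/2)\times n}$ with $n\le N$, and let $\widetilde B$ be $B$ stacked on $-B$. Build a balanced federation in which cell $(a,c)$ has type $\widetilde B_{a,c}$ for $c\le n$. The remaining clients have $\eta\equiv1$. Such a client loses gain $\ell=1-\bar s$, so it satisfies $s_a-\bar s\le\ell$.

Let $\mathcal R_0$ be the least risk under the local constraints alone. A locally fair $h$ has $\mathcal R(h)-\mathcal R_0=\frac1N\sum_c\ell_c$, where $\ell_c$ is the gain lost at client $c$. Averaging Lemma 4 over the clients gives $x\in\{\pm1\}^n$ with

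$$T_a(h)-\frac1m\sum_{a'}T_{a'}(h)\le\frac{(\widetilde Bx)_a}{6N}+O(\mathcal R(h)-\mathcal R_0)\qquad\text{for all }a.$$

Choose $a$ with $(\widetilde Bx)_a=-\|Bx\|_\infty$. The left side is at least $-\mathcal M(h)$, so

$$\max\{\mathcal R(h)-\mathcal R_0,\ \mathcal M(h)\}=\Omega\Big(\frac1N\min_{x\in\{\pm1\}^n}\|Bx\|_\infty\Big).\tag{6}$$

The even mixtures have equal rates in all groups, so (4) gives $\mathcal R_H=\mathcal R_0$. If $Bx=0$ for some sign vector $x$, the options $x_c$ satisfy global DP, and then $\mathcal R^*=\mathcal R_0$.

**Lemma 5.** *Let $y$ be an integer vector with at least $k$ nonzero entries, and let $1\le L\le k$ be an integer. For uniform random signs $\sigma$,*

$$P\big(\sigma^\top y\ge\sqrt{kL}/3\big)\ge11^{-L}.$$

*Proof.* Split the support of $y$ into $L$ parts, each of size at least $k/(2L)$. The signed sum $W$ over a part is symmetric and has $\mathbb EW^4\le3(\mathbb EW^2)^2$. By the Paley–Zygmund inequality, $W\ge\frac12\sqrt{k/(2L)}$ with probability at least $3/32>1/11$. The parts are independent, and these lower bounds sum to more than $\sqrt{kL}/3$. ∎

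Below, $\omega$ is defined with $K=m$, so that $N\Delta(1/N,m)=\min\{N,\omega(N)\}$.

### E.3 The Dual Program (RQ1)

If $m<22$, take $n=1$. Then $\|Bx\|_\infty=1=\Omega(N\Delta)$. Otherwise put

$$n=\min\{N,\lfloor m/22\rfloor\},\qquad L=\min\{n,\lfloor\log_{11}(m/(2n))\rfloor\}\ge1,$$

and choose $B$ uniformly at random. By Lemma 5, the probability that some sign vector $x$ has $\|Bx\|_\infty<\sqrt{nL}/3$ is at most

$$2^n\exp(-11^{-L}m/2)\le(2/e)^n<1.$$

Fix a matrix $B$ with no such $x$. If $n=N$, then $\sqrt{nL}=\Omega(\min\{N,\sqrt{N\log(em/N)}\})$. If $n<N$, then $\sqrt{nL}=\Omega(\sqrt m)$. In both cases $\sqrt{nL}=\Omega(N\Delta)$, and (6) gives the lower bound.

To make the scores atomless, append an independent uniform feature $U\in[0,1]$ and replace $\eta$ by $(1-\varepsilon)\eta+\varepsilon U$. The two options keep their rates and still satisfy PP, so the new value of $\mathcal R_H$ is at most $\mathcal R_0+\varepsilon$.

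Every new confusion array is within $\varepsilon$, entrywise, of an array attainable before the perturbation. Since PP is a closed condition, any limit of new locally fair arrays as $\varepsilon\to0$ is locally fair in the original federation. By compactness, the lower bound holds with half the constant for all small $\varepsilon$.

### E.4 Polynomial-Time Algorithms (RQ2)

We use the following result (Guruswami 2004; Spielman and Zhang 2022, Lemma 3.2). An instance consists of four-element subsets of $[\nu]$, with each element in at most three sets. For an absolute constant $\alpha>0$, it is NP-hard to distinguish two cases:

- **Yes:** some $x\in\{\pm1\}^\nu$ sums to zero on every set.
- **No:** every $x\in\{\pm1\}^\nu$ has nonzero sum on at least an $\alpha$ fraction of the sets.

Our amplification of this gap adapts Charikar, Newman, and Nikolov (2011). We may assume that $\nu$ is large and that every element is used, so there are at least $\nu/4$ sets.

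Each set meets at most eight others. Color the sets greedily with nine colors so that sets of one color are disjoint. Introduce a copy $i'$ of each element $i$. Each color partitions the $2\nu$ elements into blocks: its sets, their copies, and the pairs $\{i,i'\}$ for the elements it leaves uncovered.

Let $m$ be the least even integer with $m\ge396\nu$ and $N:=\lceil m^b\rceil\ge2\nu$. Put

$$k=\lceil\alpha\nu/36\rceil,\qquad L=\lfloor\log_{11}(m/(36\nu))\rfloor.$$

Both $m$ and $N$ are polynomial in $\nu$. For large $\nu$ we have $1\le L\le k$, and the minimality of $m$ gives $\min\{N,m\}\le396\nu$. Hence

$$N\Delta\le\omega(396\nu)=O(\omega(\nu))=O(\sqrt{kL}).\tag{7}$$

Generate the rows of $B\in\{\pm1\}^{(m/2)\times2\nu}$ independently. For each row, choose a color uniformly at random and give each of its blocks an independent random sign, shared by the block's elements.

In the Yes case, $(x,-x)$ sums to zero on every block. So $B(x,-x)=0$ and $\mathcal R^*=\mathcal R_0$.

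In the No case, fix $x\in\{\pm1\}^{2\nu}$. Some color has at least $k$ blocks with nonzero sum. By Lemma 5, each entry of $Bx$ is at least $\sqrt{kL}/3$ with probability at least $11^{-L}/9$. A union bound shows that $\min_x\|Bx\|_\infty\ge\sqrt{kL}/3$, except with probability at most

$$4^\nu\exp(-11^{-L}m/18)\le(4/e^2)^\nu.$$

By (6) and (7), for a small enough $\kappa$, every locally fair $h$ then has $\max\{\mathcal R(h)-\mathcal R_0,\mathcal M(h)\}\ge2\kappa\Delta$.

The number $\mathcal R_0$ is explicit. Local PP, $\mathcal R(h)$ and $\mathcal M(h)$ can be evaluated from a table of acceptance probabilities. An algorithm as in Theorem 4(2) would therefore distinguish the two cases in randomized polynomial time.

### E.5 Two Groups (RQ3)

Given positive integers $n_1,\dots,n_N$, let $P(C=c)$ be proportional to $n_c$. At every client let the two groups be equally likely, with types $+1$ and $-1$ respectively. Again let $\mathcal R_0$ be the least risk under the local constraints alone.

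A locally fair classifier has risk $\mathcal R_0$ exactly when $\ell_c=0$ for all $c$. The two inequalities of Lemma 4 are then equalities, because both sides sum to zero over the groups. Hence

$$T_1-T_2=\frac13\sum_cP(C=c)\,x_c$$

for some signs $x_c$, and every choice of signs is attainable. So $\mathcal R^*=\mathcal R_0$ if and only if $\sum_cn_cx_c=0$ for some signs. This is the NP-complete Partition problem. ∎
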